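\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\usepackage{algorithm}
\usepackage{algpseudocode}

\title{\LARGE \bf
Polynomial-Time Approximation for Polynomial Integer Programs with L1-Constraints of Any Radius
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
An integer program with an L1-constraint can be solved by enumeration, but the exponent of the running time grows with the radius of the constraint. This paper removes that dependence for polynomial objectives. We give a polynomial time approximation scheme (PTAS) for minimizing any polynomial of fixed degree $d$, convex or not, over the integer points that satisfy a fixed number $m$ of weighted L1-constraints. The weights and radii are arbitrary, and the error is at most $\epsilon$ times the range of the objective over the feasible integer points. The scheme rests on a sparsity theorem: some near-optimal point has $\tilde O(md^3/\epsilon)$ nonzero entries. The same bound, with $m+\log\Delta$ in place of $m$, holds for every bounded integer program in standard form with $m$ rows and subdeterminants at most $\Delta$. We prove both results by using the sunflower lemma to find interchangeable bundles of coordinates, which we then resample. Finally, we show that both sparsity bounds are optimal up to logarithmic factors, and that under the gap exponential time hypothesis so is the exponent of the running time.
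\end{abstract}

\section{Introduction}

Many discrete decisions are limited by a few budgets, such as the number of switches available to a controller or the capacities of a few resources. Such budgets are weighted L1-constraints, and interactions between decisions make the objective nonconvex. Mintz and Aswani \cite{mintz} showed that these problems can be solved in dimension $n$ with $n^{O(\mu^2)}$ evaluations, where $\mu$ is the radius divided by the smallest weight. However, a budget usually allows more than a constant number of units, and $\mu$ can be exponential in the length of the input.

This paper shows that a polynomial objective can be approximately minimized in polynomial time for every radius and every choice of weights. We also determine the exponent of $n$, up to logarithmic factors, as a function of the degree, the accuracy, and the number of constraints.

\subsection{Approximation of L1-Constrained Integer Programs}

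Consider the problem
\begin{equation}
\label{eqn:l1}
\min\{f(x)\ |\ W|x|\leq\lambda,\ x_i\in D_i \text{ for all } i\},
\end{equation}
where $f$ is a polynomial of degree at most $d$, the matrix $W\in\mathbb{R}_+^{m\times n}$ has no zero column, $\lambda\in\mathbb{R}_+^m$, and each $D_i$ is $\mathbb{Z}$ or $\mathbb{N}$. For a feasible set $X$, write $\rho(f,X)=\max_X f-\min_X f$. We call $\hat x\in X$ \emph{$\epsilon$-optimal} if
\[
f(\hat x)\leq \min\nolimits_X f+\epsilon\,\rho(f,X).
\]
This is the usual notion in nonconvex optimization \cite{deloera,deklerk2006}. For maximizing a nonnegative function, it implies a $(1-\epsilon)$-approximation.

Approximation schemes for (\ref{eqn:l1}) are known when $f$ is linear \cite{chandra}, and when $n$ is fixed \cite{deloera,hildebrand}. For continuous variables on the simplex, grid search is a PTAS \cite{bomze,deklerk2006,deklerk2015}, with exponent $d^{O(d)}/\epsilon$. It was recently extended to systems of polynomials and to convex subsets of the simplex, in quasi-polynomial time \cite{bernasconi}. These continuous results do not transfer to (\ref{eqn:l1}). Their grid points need not be integral, and the range of $f$ on the continuous relaxation can be arbitrarily larger than its range on the integer points. We know of no earlier PTAS for (\ref{eqn:l1}) even when $m=1$ and $d=2$, a case that contains the quadratic knapsack problem with unbounded multiplicities.

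We prove that (\ref{eqn:l1}) has an $\epsilon$-optimal point with $O(u\log^2u)$ nonzero entries, where $u=md^3/\epsilon$. This bound does not depend on $n$, $W$, or $\lambda$, and it leads to a deterministic PTAS. The method also handles additional nonconvex polynomial constraints, which are then satisfied approximately.

\subsection{Approximation of Integer Programs in Standard Form}

Our second result concerns the general integer program
\begin{equation}
\label{eqn:std}
\min\{f(x)\ |\ Ax=b,\ x\in\mathbb{N}^n\},
\end{equation}
where $A\in\mathbb{Z}^{m\times n}$ and the feasible set is finite and nonempty. For linear $f$, this problem has sparse optimal solutions \cite{eisenbrand,aliev}, and it can be solved in pseudo-polynomial time for fixed $m$ \cite{papadimitriou}. Neither fact extends to quadratic $f$: the minimizer of $\sum_ix_i^2$ subject to $\sum_ix_i=n$ has full support, and one equation suffices to encode the clique problem.

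We show that sparsity returns once a small error is allowed. The bound above holds for (\ref{eqn:std}) with $u=(m+\log\Delta)d^3/\epsilon$, where $\Delta$ bounds the subdeterminants of $A$. It does not depend on $n$ or $b$.

\subsection{Outline}

Section \ref{section:prelim} collects known tools. Section \ref{section:l1} proves the sparsity theorem and gives the PTAS for (\ref{eqn:l1}), Sect. \ref{section:std} treats (\ref{eqn:std}), and Sect. \ref{section:lower} proves the lower bounds.

Several ideas are borrowed. Exchanging subsets with equal sums is the method of Eisenbrand and Shmonin \cite{eisenbrand}, and Erd\H{o}s and S\'ark\"ozy \cite{erdos} used sunflowers to find many such subsets. Random sampling underlies the analysis of grid search in \cite{deklerk2015}. The factor $d^3$ comes from the quantum collision problem: our upper bounds use an interpolation lemma of Zhandry \cite{zhandry}, which develops the method of \cite{aaronson}, and our lower bounds imitate the algorithm of \cite{brassard}. The new ingredient is a way to resample an integer solution without leaving the feasible set, whatever its weights.

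\section{Preliminaries}
\label{section:prelim}

Let $\mathbb{N}=\{0,1,\ldots\}$ and $[n]=\{1,\ldots,n\}$. We write $e_i$ for the unit vectors, $\mathbf{1}$ for the all-ones vector, $|x|$ for the entrywise absolute value, and $\|x\|_0$ for the number of nonzero entries. The vector $x^U$ agrees with $x$ on $U\subseteq[n]$ and is zero elsewhere. For any indexed family $(w_i)$, we write $w(U)=\sum_{i\in U}w_i$. Logarithms are in base 2, and $\tilde O(u)$ means $O(u\log^2u)$. Throughout, $d\geq1$ and $0<\epsilon\leq1/2$. One \emph{oracle step} evaluates the objective and the constraints at one point.

\begin{proposition}[Markov's Inequality \cite{borwein}]
\label{prop:markov}
A univariate polynomial $\varphi$ of degree at most $d$ satisfies $|\varphi'(t)|\leq d^2\rho(\varphi,[0,1])$ for all $t\in[0,1]$.
\end{proposition}

Let $F$ have degree at most $d$, and let $z,v,v'$ lie in a compact convex set $P$. Applying Proposition \ref{prop:markov} on the segments from $z$ to $v$ and from $z$ to $v'$ gives
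\begin{equation}
\label{eqn:markov}
|\langle\nabla F(z),v-v'\rangle|\leq2d^2\rho(F,P).
\end{equation}

A \emph{sunflower} with $p$ petals is a family of $p$ distinct sets whose pairwise intersections all equal one set, called the core. The petals are the sets with the core removed.

\begin{proposition}[Sunflower Lemma \cite{alweiss,bell}]
\label{prop:sun}
There is a constant $C_0\geq1$ such that, for all integers $p,\kappa\geq2$, every family of at least $(C_0p\log\kappa)^\kappa$ distinct sets of size $\kappa$ contains a sunflower with $p$ petals.
\end{proposition}

The next two lemmas are known in essence. We include proofs of the exact forms that we use.

\begin{lemma}[cf. \cite{nisan}]
\label{lemma:cube}
If $H$ is a polynomial of degree at most $d$ in $L$ variables, then
\[
\textstyle\big|\sum_{l=1}^L(H(e_l)-H(0))\big|\leq d^2\rho(H,\{0,1\}^L).
\]
\end{lemma}

\begin{proof}
Let $Z$ have independent Bernoulli entries with mean $t$. Then $\varphi(t)=\mathbb{E}H(Z)$ is a polynomial of degree at most $d$, and the sum equals $\varphi'(0)$. Apply Proposition \ref{prop:markov}.
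\end{proof}

\begin{lemma}[cf. \cite{zhandry}]
\label{lemma:interp}
Let $h$ be a univariate polynomial of degree at most $d$ with $|h(1/r)-h(0)|\leq\rho$ for all integers $r\geq1$. Then $|h(1/r)-h(0)|\leq4d^3\rho/r$ for all integers $r\geq1$.
\end{lemma}

\begin{proof}
Set $r_d=1$ and $r_j=\lceil(j+1)^2r_{j+1}/j^2\rceil$ for $j<d$. Then $j^2r_j$ is nonincreasing in $j$, and $j^2r_j\leq\sum_{i=j}^di^2\leq d^3$. The claim is trivial for $r<r_1$, since $r_1\leq d^3$.

The polynomial $g(t)=(h(t)-h(0))/t$ has degree below $d$, and $|g(1/r_j)|\leq\rho d^3/j^2$. On $[0,1/r_1]$, the $j$th Lagrange polynomial for the nodes $1/r_1,\ldots,1/r_d$ has absolute value at most
\[
\prod_{i\neq j}\frac{1}{|1-r_i/r_j|}\leq\prod_{i\neq j}\frac{i^2}{|i^2-j^2|}=\frac{2(d!)^2}{(d-j)!(d+j)!}\leq2.
\]
The first inequality holds because $r_i/r_j\geq j^2/i^2$ for $i<j$, and $r_i/r_j\leq j^2/i^2$ for $i>j$. Hence $|g|\leq2\rho d^3\sum_jj^{-2}\leq4\rho d^3$ on this interval.
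\end{proof}

\section{Polynomial-Time Approximation with L1-Constraints of Any Radius}
\label{section:l1}

We start from an optimal point and shrink its support repeatedly. In each round, we group many coordinates into bundles that use almost the same amount of every budget. Any bundle can then be replaced by a copy of any other. Resampling the bundles removes half of them and changes the objective only slightly.

\subsection{Finding and Resampling Bundles}

For an integer $r\geq1$, define
\[
\textstyle Y_r=\{y\in\mathbb{N}^{2r}:\sum_ly_l=2r\}.
\]
The entry $y_l$ will be the number of copies of bundle $l$, so $y=\mathbf{1}$ describes the current point. The next lemma needs a bound on the objective only at integer points.

\begin{lemma}
\label{lemma:resample}
Let $F,F_1,\ldots,F_q$ be polynomials of degree at most $d$ in $2r$ variables.
\begin{enumerate}
\item Some $y\in Y_r$ with $\|y\|_0\leq r$ satisfies
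\[
F(y)\leq F(\mathbf{1})+(16d^3/r)\,\rho(F,Y_r).
\]
\item Some $y\in Y_r$ with $\|y\|_0\leq r$ satisfies, for all $k\in[q]$,
\[
|F_k(y)-F_k(\mathbf{1})|\leq\Big(\tfrac{16d^3}{r}+d^2\sqrt{\tfrac{8\ln(4q)}{r}}\Big)\rho(F_k,Y_r).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Both claims are trivial if $r<16d^3$, so assume otherwise. Let $P$ be the simplex with vertices $2re_l$, and put $\rho=\rho(F,Y_r)$ and $\bar\rho=\rho(F,P)$. For $z\in P$, let $Z_j$ be the average of $j$ independent random vertices of $P$, each with mean $z$.

We claim that $\mathbb{E}F(Z_j)=h(1/j)$ for a polynomial $h$ of degree at most $d$ with $h(0)=F(z)$. Expand a monomial of degree $k$ in $Z_j$, and group the terms according to which factors use the same draw. A pattern with $i$ distinct draws contributes a constant times $j(j-1)\cdots(j-i+1)/j^k$. This is a polynomial in $1/j$ of degree at most $k$, and its constant term vanishes unless $i=k$. In that case independence gives the value of the monomial at $z$, which proves the claim.

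Lemma \ref{lemma:interp} now gives
\begin{equation}
\label{eqn:bias}
|\mathbb{E}F(Z_r)-F(z)|\leq4d^3\bar\rho/r\quad\text{for all }z\in P.
\end{equation}
Since $Z_r\in Y_r$, it follows that $\bar\rho\leq\rho+8d^3\bar\rho/r$, and so $\bar\rho\leq2\rho$. Now take $z=\mathbf{1}$. We always have $\|Z_r\|_0\leq r$, so (\ref{eqn:bias}) proves the first part.

By (\ref{eqn:markov}), changing one draw changes $F(Z_r)$ by at most $4d^2\rho/r$. The bounded differences inequality \cite{boucheron} therefore gives
\[
\mathbb{P}\big(|F(Z_r)-\mathbb{E}F(Z_r)|>\tau\rho\big)\leq2e^{-\tau^2r/(8d^4)}.
\]
Apply this and (\ref{eqn:bias}) to each $F_k$, with $\tau=d^2\sqrt{8\ln(4q)/r}$. A union bound proves the second part.
\end{proof}

\begin{lemma}
\label{lemma:bundle}
Let $(\sigma_i)_{i\in I}$ be a finite family in an abelian group, and let $\kappa\geq2$ be an integer such that the sums $\sigma(U)$ for $U\subseteq I$ take at most $2^\kappa$ values. Suppose that
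\[
r:=\big\lfloor\#I/(8C_0\kappa\log\kappa)\big\rfloor\geq1.
\]
Then there are disjoint sets $U_1,\ldots,U_{2r}\subseteq I$, of equal size and with equal sums $\sigma(U_l)$, that together contain at least half of $I$.
\end{lemma}

\begin{proof}
Start with empty sets. While at least half of $I$ is unused, the unused elements have at least
\[
(\#I/(2\kappa))^\kappa\geq2^\kappa(2rC_0\log\kappa)^\kappa
\]
subsets of size $\kappa$. At least $(2rC_0\log\kappa)^\kappa$ of these have the same sum, so by Proposition \ref{prop:sun} they contain a sunflower with $2r$ petals. The petals are disjoint and nonempty, and they have equal sizes and equal sums. Add the $l$th petal to $U_l$ for each $l$, and repeat.
\end{proof}

\subsection{Sparse Solutions of L1-Constrained Integer Programs}

Real weights need not have any equal subset sums. We therefore round them, after first freeing enough of each budget to absorb the rounding error.

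\begin{theorem}
\label{thm:sparse}
There is an absolute constant $C$ such that (\ref{eqn:l1}) has an $\epsilon$-optimal point with at most $s=\lceil Cu\log^2u\rceil$ nonzero entries, where $u=md^3/\epsilon$.
\end{theorem}

\begin{proof}
Let $X$ be the feasible set and $\rho=\rho(f,X)$. Below, $C'$ denotes absolute constants that do not depend on $C$. Since $u\geq2$, we have $\log s\leq(3+\log2C)\log u$. Taking $C$ large thus ensures that $s\geq\max\{55,4m\}$, and that
\begin{equation}
\label{eqn:small}
u(\log K)^2/K\leq\eta\quad\text{for all }K\geq s,
\end{equation}
where $\eta>0$ is as small an absolute constant as we wish.

Consider $x\in X$ with $K=\|x\|_0>s$. For $i$ in its support, let $w_i\in\mathbb{R}_+^m$ be the usage of coordinate $i$, with entries $w_{ji}=W_{ji}|x_i|$.

\emph{Step 1: Creating slack.} Let $L=\lfloor K/(2m)\rfloor\geq K/(4m)$. Build disjoint subsets $R_1,\ldots,R_L$ of the support, one after another. To build $R_l$, go through $j=1,\ldots,m$, and each time add an unused coordinate with the largest $w_{ji}$. Let $I$ be the set of coordinates left over, so that $\#I\geq K/2$, and put $\theta_j=\max_{i\in I}w_{ji}$. By construction, $w(R_l)\geq\theta$ for every $l$.

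The point $x-\sum_lz_lx^{R_l}$ is feasible for every $z\in\{0,1\}^L$. By Lemma \ref{lemma:cube}, there is an $l$ for which $\bar x=x-x^{R_l}$ satisfies
\begin{equation}
\label{eqn:slack}
f(\bar x)\leq f(x)+4md^2\rho/K,\qquad W|\bar x|\leq\lambda-\theta.
\end{equation}

\emph{Step 2: Forming bundles.} For $i\in I$, define $\sigma_i\in\{0,\ldots,K\}^m$ by $\sigma_{ji}=\lfloor Kw_{ji}/\theta_j\rfloor$, with $\sigma_{ji}=0$ if $\theta_j=0$. The subset sums take at most $(K^2+1)^m\leq K^{3m}$ values, so we may take $\kappa=\lceil3m\log K\rceil$. Since $m\leq K$, we have $\kappa\log\kappa\leq C'm\log^2K$. By (\ref{eqn:small}), Lemma \ref{lemma:bundle} applies and gives bundles $U_1,\ldots,U_{2r}$ with
\begin{equation}
\label{eqn:r}
r\geq K/(C'm\log^2K).
\end{equation}
Let $k$ be their common size, and define the affine map
\[
\textstyle x(y)=\bar x+\sum_l(y_l-1)x^{U_l}.
\]

We claim that $x(y)\in X$ for all $y\in Y_r$. The map multiplies the coordinates in $U_l$ by $y_l\in\mathbb{N}$, so it respects the sets $D_i$. In row $j$, the usages of all bundles lie in one interval of length $k\theta_j/K$, because their rounded sums agree. Since $y\geq0$ and $\sum_ly_l=2r$, this gives
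\[
\textstyle\sum_l(y_l-1)w(U_l)\leq(2rk/K)\,\theta\leq\theta.
\]
The slack in (\ref{eqn:slack}) covers this increase, which proves the claim.

\emph{Step 3: Resampling.} The polynomial $F(y)=f(x(y))$ has degree at most $d$, and $\rho(F,Y_r)\leq\rho$. Take $y$ from the first part of Lemma \ref{lemma:resample}, and let $x'=x(y)$. At least half of the bundles vanish in $x'$, and these contain at least $\#I/4\geq K/8$ coordinates. With (\ref{eqn:slack}) and (\ref{eqn:r}), we obtain
\[
\|x'\|_0\leq7K/8,\qquad f(x')\leq f(x)+E(K)\rho,
\]
where $E(K)=C'\epsilon u(\log K)^2/K$.

\emph{Step 4: Iterating.} Start at a minimizer and repeat Steps 1--3 until the support has size at most $s$. Counting back from the last round, the $j$th round, for $j=0,1,\ldots$, starts with $K\geq(8/7)^js$. Since $E(K)K^{1/4}$ is decreasing for $K\geq55$, the total error is at most
\[
\textstyle E(s)\rho\sum_{j\geq0}(7/8)^{j/4}\leq31E(s)\rho.
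\]
By (\ref{eqn:small}), this is at most $\epsilon\rho$.
\end{proof}

\subsection{Algorithm for Approximating L1-Constrained Integer Programs}

The nonzero entries of a sparse solution may still be exponentially large. We show that only their leading bits matter. Let $\Gamma\geq2$ bound $|x_i|$ on the feasible set. For rational data, we may take $\log\Gamma$ to be linear in the length of the input.

\begin{algorithm}[t]
\caption{PTAS for L1-constrained integer programs}
\label{alg:ptas}
\begin{algorithmic}
\State $s:=$ the bound of Theorem \ref{thm:sparse} for accuracy $\epsilon/2$
\State $\nu:=\lceil\log(8sd^2/\epsilon)\rceil$
\State $\mathcal{G}:=\{a2^j : a\in\mathbb{Z},\ |a|<2^\nu,\ j\in\mathbb{N}\}\cap[-\Gamma,\Gamma]$
\State $\hat x:=0$
\ForAll{$x\in\mathcal{G}^n$ with $\|x\|_0\leq s$}
\If{$x$ is feasible and $f(x)<f(\hat x)$}
\State $\hat x:=x$
\EndIf
\EndFor
\State \Return $\hat x$
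\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:ptas}
Algorithm \ref{alg:ptas} returns an $\epsilon$-optimal point of (\ref{eqn:l1}) in $(C'nsd^2\epsilon^{-1}\log\Gamma)^s$ oracle steps, where $s=\tilde O(md^3/\epsilon)$ and $C'$ is an absolute constant.
\end{theorem}

\begin{proof}
There are at most $(1+n\#\mathcal{G})^s$ candidates, and $\#\mathcal{G}\leq2^{\nu+1}(1+\log\Gamma)$. This gives the bound on the number of steps.

Take an $(\epsilon/2)$-optimal $x$ with $\|x\|_0\leq s$, and round its entries toward zero into $\mathcal{G}$, one at a time. This preserves feasibility. An entry changes only if $|x_i|\geq2^\nu\geq2d^2$, and then by at most $2^{1-\nu}|x_i|$.

Let $\varphi(t)$ be the value of $f$ when $x_i$ is replaced by $tx_i$, and put $\bar\rho=\rho(\varphi,[0,1])$ and $\rho=\rho(f,X)$. Every $t\in[0,1]$ is within $1/(2|x_i|)$ of a value that gives a feasible point. As in \cite{ehlich}, Proposition \ref{prop:markov} gives $\bar\rho\leq\rho+d^2\bar\rho/|x_i|$, and so $\bar\rho\leq2\rho$. Rounding this entry thus changes $f$ by at most $2d^2\rho\cdot2^{1-\nu}\leq\epsilon\rho/(2s)$. After at most $s$ roundings, we reach an $\epsilon$-optimal candidate.
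\end{proof}

\begin{remark}
For fixed $m$, $d$, and $\epsilon$, the algorithm takes $O((n\log\Gamma)^s)$ oracle steps. It is therefore a PTAS when the weights and radii are written in binary.
\end{remark}

\begin{remark}
Both theorems also hold for constraints $\sum_i\phi_{ji}(|x_i|)\leq\lambda_j$ with a finite feasible set, where each $\phi_{ji}$ is concave and nondecreasing with $\phi_{ji}(0)=0$. The proofs use only monotonicity and the bound $\phi_{ji}(yt)\leq y\phi_{ji}(t)$ for $y\in\mathbb{N}$. This covers fixed charges and $\ell_p$-constraints with $0\leq p\leq1$.
\end{remark}

\begin{remark}
Both theorems extend to mixed-integer programs, where $D_i$ may also be $\mathbb{R}$ or $\mathbb{R}_+$. The proof of Theorem \ref{thm:sparse} is unchanged. In the algorithm, first fix the integer entries. Let $v_i$ be the largest feasible value of a continuous entry when the other continuous entries are zero, and try the integer multiples of $2^{-\nu}v_i$. By (\ref{eqn:markov}), rounding such an entry toward zero changes $f$ by at most $2^{1-\nu}d^2\rho$.
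\end{remark}

\begin{remark}
Upper bounds on individual variables must be counted among the $m$ constraints. With $0\leq x\leq\mathbf{1}$ and one L1-constraint, the problem contains densest $k$-subgraph, which has no PTAS under the exponential time hypothesis \cite{manurangsi}.
\end{remark}

\subsection{Adding Nonconvex Constraints}

Suppose we add constraints $g_1(x)\leq0,\ldots,g_q(x)\leq0$ to (\ref{eqn:l1}), where each $g_k$ is a polynomial of degree at most $d$. As in \cite{mintz}, we allow these constraints a small violation. The integrality and L1-constraints, which still define $X$, are satisfied exactly.

\begin{theorem}
\label{thm:many}
Let $\epsilon\leq1/4$, and let $x^*$ be a minimizer of the problem with the added constraints. We can find $\hat x\in X$ with
\[
f(\hat x)\leq f(x^*)+\epsilon\rho(f,X),\qquad g_k(\hat x)\leq2\epsilon\rho(g_k,X)
\]
for all $k$, in the number of oracle steps of Theorem \ref{thm:ptas} with $s=\tilde O(u)$ and $u=md^4(m+\log(q+1))/\epsilon^2$.
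\end{theorem}

\begin{proof}
Let $\mathcal{X}$ be the set of candidates of Algorithm \ref{alg:ptas} that lie in $X$, for the new value $s=\lceil Cu\log^2u\rceil$. We claim that for every $x\in X$ there is an $x'\in\mathcal{X}$ such that
\begin{equation}
\label{eqn:cover}
|h(x')-h(x)|\leq\epsilon\rho(h,X)\quad\text{for all }h\in\{f,g_1,\ldots,g_q\}.
\end{equation}
We make two changes to the proof of Theorem \ref{thm:sparse}.

In Step 1, we delete the coordinates of $R_L$ one at a time. Each $i\in R_L$ satisfies $w_i\leq w(R_l)$ for all $l<L$. So if $x$ is the current point and $z\in\{0,1\}^{L-1}$, both
\[
\textstyle x-\sum_lz_lx^{R_l}\quad\text{and}\quad x-\sum_lz_lx^{R_l}+\big(\sum_lz_l-1\big)x^{\{i\}}
\]
lie in $X$. Applying Lemma \ref{lemma:cube} to these two families bounds the absolute values of
\[
\textstyle\sum_l\big(h(x-x^{R_l})-h(x)\big),\quad\sum_l\big(h(x-x^{R_l})-h(x-x^{\{i\}})\big)
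\]
by $d^2\rho(h,X)$. Subtracting shows that deleting $i$ changes $h$ by at most $2d^2\rho(h,X)/(L-1)$. Deleting all of $R_L$ therefore changes every $h$ by at most $C'm^2d^2\rho(h,X)/K$.

In Step 3, we use the second part of Lemma \ref{lemma:resample}. By (\ref{eqn:small}) and (\ref{eqn:r}), one round then changes every $h$ by at most $E(K)\rho(h,X)$, where now $E(K)=C'\epsilon\sqrt{u/K}\log K$. Again $E(K)K^{1/4}$ is decreasing for $K\geq55$, so Step 4 bounds the total change by $\epsilon\rho(h,X)/2$ for large $C$. The rounding in Theorem \ref{thm:ptas} does not depend on the polynomial, and it adds at most $\epsilon\rho(h,X)/2$. This proves (\ref{eqn:cover}).

Applying (\ref{eqn:cover}) at a minimizer and a maximizer of $g_k$ gives $\rho(g_k,X)/2\leq\rho(g_k,\mathcal{X})\leq\rho(g_k,X)$. Return the point of $\mathcal{X}$ that minimizes $f$ subject to $g_k\leq2\epsilon\rho(g_k,\mathcal{X})$ for all $k$. The point that (\ref{eqn:cover}) provides for $x^*$ satisfies these conditions, so the result follows.
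\end{proof}

\begin{remark}
This is a PTAS for fixed $q$, and it is quasi-polynomial when $q$ grows. For continuous variables on the simplex, the corresponding exponent in \cite{bernasconi} is $d^{O(d)}(\log q)/\epsilon^2$. We do not claim that the exponent in Theorem \ref{thm:many} is optimal.
\end{remark}

\section{Sparse Solutions of Integer Programs in Standard Form}
\label{section:std}

Equations leave no slack. We instead correct the rounding error on a basis of columns, and we choose the bundles so that the correction is integral. Let $\Delta\geq1$ bound the absolute determinant of every square submatrix of $A$.

\begin{theorem}
\label{thm:std}
There is an absolute constant $C$ such that (\ref{eqn:std}) has an $\epsilon$-optimal point with at most $s=\lceil Cu\log^2u\rceil$ nonzero entries, where $u=(m+\log\Delta)d^3/\epsilon$.
\end{theorem}

\begin{proof}
We replace Steps 1 and 2 in the proof of Theorem \ref{thm:sparse}. Let $x$ be feasible with $K=\|x\|_0>s$. We only consider vectors supported inside the support of $x$, so we may delete the other columns and then any redundant rows. The remaining matrix has full row rank $m'\leq m$. Let $a_i$ be its columns, and put $w_i=x_ia_i$.

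Choose a set $B$ of $m'$ indices that maximizes $|\det(w_j)_{j\in B}|$, and let $I$ be the set of other indices. Then $\#I\geq K/2$. By Cramer's rule, each $i\in I$ satisfies
\[
\textstyle w_i=\sum_{j\in B}c_{ji}w_j\quad\text{with}\quad|c_{ji}|\leq1.
\]
The columns $(a_j)_{j\in B}$ generate a lattice $\mathcal{L}$ of index at most $\Delta$ in $\mathbb{Z}^{m'}$. For $i\in I$, define
\[
\sigma_i=\big((\lfloor Kc_{ji}\rfloor)_{j\in B},\ w_i+\mathcal{L}\big)\in\mathbb{Z}^B\times(\mathbb{Z}^{m'}/\mathcal{L}).
\]
The subset sums take at most $(2K^2+1)^m\Delta\leq K^{3m}\Delta$ values. Lemma \ref{lemma:bundle}, with $\kappa=\lceil3m\log K+\log\Delta\rceil$, gives bundles $U_1,\ldots,U_{2r}$ of a common size $k$. They satisfy (\ref{eqn:r}) with $m+\log\Delta$ in place of $m$. Define the affine maps
\begin{align*}
\tau_j(y)&=\textstyle\sum_l(y_l-1)\sum_{i\in U_l}c_{ji},\qquad j\in B,\\
x(y)&=\textstyle x+\sum_l(y_l-1)x^{U_l}-\sum_{j\in B}\tau_j(y)x_je_j.
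\end{align*}

We check that $x(y)$ is feasible for every $y\in Y_r$. First,
\begin{equation}
\label{eqn:correct}
\textstyle\sum_l(y_l-1)w(U_l)=\sum_{j\in B}\tau_j(y)x_ja_j,
\end{equation}
and so $Ax(y)=b$. Second, for each $j$ the sums $\sum_{i\in U_l}c_{ji}$ lie in one interval of length $k/K$. Hence $\tau_j(y)\leq2rk/K\leq1$, and so $x(y)\geq0$. Third, the vectors $w(U_l)$ are congruent modulo $\mathcal{L}$, and $\sum_l(y_l-1)=0$. The left side of (\ref{eqn:correct}) is therefore in $\mathcal{L}$. Since $(a_j)_{j\in B}$ is a basis of $\mathcal{L}$, every $\tau_j(y)x_j$ is an integer, and so $x(y)$ is integral.

Finally, $x(\mathbf{1})=x$, and $x(y)$ vanishes on $U_l$ when $y_l=0$. Steps 3 and 4 now apply without change.
\end{proof}

\begin{corollary}
\label{cor:std}
An $\epsilon$-optimal point of (\ref{eqn:std}) can be found in $(1+n\Delta\|b\|_1)^s$ oracle steps, with $s$ as in Theorem \ref{thm:std}.
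\end{corollary}

\begin{proof}
The polyhedron $\{x\geq0:Ax=b\}$ is bounded, because it is rational and has a finite, nonzero number of integer points. By Cramer's rule, its vertices have entries at most $\Delta\|b\|_1$. Enumerate the vectors in $\mathbb{N}^n$ that obey this bound and have at most $s$ nonzero entries.
\end{proof}

\begin{remark}
For fixed $m$, $d$, and $\epsilon$, this is quasi-polynomial when the data are written in unary. If $\Delta$ is also fixed, then $b$ may be written in binary. Indeed, an $\epsilon$-optimal integer point of a polytope of fixed dimension can be found in polynomial time \cite{deloera,hildebrand}, and we can do this for each support of size at most $s$.
\end{remark}

\section{Lower Bounds on Sparsity and Running Time}
\label{section:lower}

Our lower bounds use a bounded polynomial of degree $d$ that forces about $d^3/\epsilon$ units to occupy distinct coordinates. Following \cite{brassard}, it samples about $d$ units and amplifies the chance that another unit collides with one of them.

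\begin{lemma}
\label{lemma:penalty}
Let $t\geq1$ and $k\geq t^3$ be integers. There is a polynomial $G$ of degree at most $2t$, with rational coefficients and $G(\mathbf{1})=0$, that has the following property. If $y\in\mathbb{N}^k$ satisfies $\sum_gy_g\leq k$, and $\zeta$ is the fraction of its entries that differ from 1, then
\[
0\leq G(y)\leq1\quad\text{and}\quad G(y)\geq\frac{t^3}{8k}\Big(\zeta-\frac{2t}{k}\Big).
\]
\end{lemma}

\begin{proof}
For $\ell\in[0,k]$, write $\ell/k=\sin^2\alpha$ with $\alpha\in[0,\pi/2]$, and put $Q(\ell)=\frac1t\sum_{j=1}^t\sin^2(j\alpha)$. We have $\sin^2(j\alpha)=(1-T_j(1-2\ell/k))/2$, where $T_j$ is the Chebyshev polynomial. So $Q$ is a rational polynomial of degree $t$, with $Q(0)=0$ and with values in $[0,1]$.

If $t\alpha\leq\pi/2$, then $\sin(j\alpha)\geq2j\alpha/\pi$ gives $Q(\ell)\geq t^2\ell/(8k)$. Otherwise $\sin\alpha>1/t$, so $\sum_j\cos(2j\alpha)\leq1/(2\sin\alpha)\leq t/2$ and $Q(\ell)\geq1/4$. Since $k\geq t^3$, both cases give
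\begin{equation}
\label{eqn:Q}
Q(\ell)\geq t^2\min\{\ell,t\}/(8k).
\end{equation}

Make $t$ independent draws, each equal to $g\in[k]$ with probability $y_g/k$ and blank with the remaining probability. Let $\ell_i$ be the sum of $y_g-1$ over the distinct indices among the first $i$ draws. Set $\ell_i=\infty$ if one of these draws is blank, and set $Q(\infty)=1$. Define $G(y)=\mathbb{E}Q(\ell_t)$, which is the polynomial
\[
1-\sum_{g_1,\ldots,g_t\in[k]}\ \prod_{i=1}^t\frac{y_{g_i}}{k}\ \Big(1-Q\Big(\sum_{g\in\{g_1,\ldots,g_t\}}(y_g-1)\Big)\Big).
\]
It has degree at most $2t$, takes values in $[0,1]$, and vanishes at $\mathbf{1}$.

Suppose $\ell_{i-1}<t$. The indices with $y_g=1$ have total probability $1-\zeta$. The indices with $y_g\geq2$ that were already drawn have total probability at most $2\ell_{i-1}/k<2t/k$. Any other draw gives $\ell_i\geq\ell_{i-1}+1$. So whatever the past, $\min\{\ell_i,i\}$ exceeds $\min\{\ell_{i-1},i-1\}$ by at least one with probability at least $\zeta-2t/k$; this is automatic if $\ell_{i-1}\geq t$. Hence $\mathbb{E}\min\{\ell_t,t\}\geq t(\zeta-2t/k)$, and (\ref{eqn:Q}) completes the proof.
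\end{proof}

We use the gap exponential time hypothesis (Gap-ETH) \cite{dinur,raghavendra} in its standard bounded-occurrence form. It asserts that there are constants $\gamma,\delta,D>0$ for which the following problem has no algorithm with running time $O(2^{\delta N})$. The input is a 3-CNF formula with $N$ clauses, in which each variable occurs in at most $D$ clauses. The task is to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma N$ clauses.

\begin{theorem}
\label{thm:lower}
Each of the following holds, with a constant $c>0$, for all $m\geq1$, $d\geq2$, and $\epsilon\leq c$.
\begin{enumerate}
\item There is an instance of (\ref{eqn:l1}) in which every $\epsilon$-optimal point has at least $cmd^3/\epsilon$ nonzero entries.
\item Under Gap-ETH, no algorithm finds an $\epsilon$-optimal point of (\ref{eqn:l1}) in time $O(n^{cmd^3/\epsilon})$. This holds even if $W$ has entries in $\{0,1\}$, and the radii and coefficients have bit length bounded in terms of $m$, $d$, and $\epsilon$.
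\end{enumerate}
\end{theorem}

\begin{proof}
Fix a constant $0<a\leq1/40$, and suppose $\epsilon\leq a^2$. Put $t=\lfloor d/2\rfloor$, $k=\lfloor at^3/\epsilon\rfloor$, and $M=mk$. Then $k\geq t^3/(2a)$ and $M\geq amd^3/(54\epsilon)$. Split $y\in\mathbb{N}^M$ into $m$ blocks of length $k$, and require each block to have sum at most $k$. Let $f_0(y)$ be the average over the blocks of the polynomial in Lemma \ref{lemma:penalty}. Then $0\leq f_0\leq1$ and $f_0(\mathbf{1})=0$. The lemma also shows that
\begin{equation}
\label{eqn:spread}
f_0(y)\leq2\epsilon\ \Longrightarrow\ \#\{g:y_g\neq1\}\leq20aM,
\end{equation}
because $16k\epsilon/t^3+2t/k\leq20a$. This proves the first part.

For the second part, we group clauses as in \cite{chalermsook}. Take a formula as in Gap-ETH, with $N$ large. Call two distinct clauses adjacent if they share a variable; there are at most $3DN$ ordered adjacent pairs. We partition the clauses into $M$ groups so that each group has at most $2N/M$ clauses, and any two groups are joined by at most $4DN/M^2$ adjacent pairs. For a uniformly random partition, these counts have means $N/M$ and at most $3DN/M^2$. For fixed $M$ and $D$, their variances sum to $O(N)$. The method of conditional expectations therefore finds, in polynomial time, a partition in which all deviations are $O(\sqrt N)$. This suffices.

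Introduce a variable $x_{g,\beta}\in\mathbb{N}$ for each group $g$ and each assignment $\beta$ to its Boolean variables that satisfies its clauses. If some group has no such assignment, the formula is unsatisfiable. There are $n\leq M2^{6N/M}$ variables. Put $y_g=\sum_\beta x_{g,\beta}$, impose the $m$ block constraints above, and minimize
\[
f(x)=f_0(y)+M^{-2}\textstyle\sum x_{g,\beta}\,x_{g',\beta'}.
\]
Here the sum is over the ordered pairs with $g\neq g'$ for which $\beta$ and $\beta'$ disagree on some Boolean variable. This polynomial has degree at most $d$, and it takes values in $[0,2]$ on the feasible set. If the formula is satisfiable, then $\min f=0$, so every $\epsilon$-optimal point has $f\leq2\epsilon$.

Conversely, suppose $f(x)\leq2\epsilon$. Call $g$ good if $y_g=1$. A good group selects a single assignment $\beta_g$. By (\ref{eqn:spread}), at most $40aN$ clauses lie in groups that are not good. At most $2\epsilon M^2$ ordered pairs of good groups disagree, and at most $8D\epsilon N$ adjacent pairs of clauses join them.

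Give each Boolean variable its value in some $\beta_g$ that defines it, or any value if there is none. A violated clause in a good group is then adjacent to a clause in a good group that disagrees with its own. So at most $(40a+8Da^2)N$ clauses are violated. This is less than $\gamma N$ for small $a$.

Thus an $\epsilon$-optimal point decides the gap problem. Writing down $f$ and evaluating it take time $n^{2d}\mathrm{poly}(N)$. Since $d\geq2$ and $\epsilon\leq c$, we have
\[
n^{2d}\leq n^{cmd^3/\epsilon}\leq n^{54cM/a}=O(2^{324cN/a}).
\]
Taking $c=\min\{a^2,a\delta/1000\}$ contradicts Gap-ETH.
\end{proof}

\begin{remark}
The proof also works if each block is required to have sum exactly $k$. This gives both lower bounds for (\ref{eqn:std}) with $m$ rows and $\Delta=1$. Alternatively, two equations force these block sums: one fixes the total to be $M$, and the other gives block $j$ the weight $(M+1)^{j-1}$. Then $\Delta=(M+1)^{m-1}$, and both lower bounds are of order at least $(d^3/\epsilon)\log\Delta/\log(M+1)$. So both terms in Theorem \ref{thm:std} are needed, up to factors logarithmic in $u$.
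\end{remark}

\section{Conclusion}

By resampling interchangeable bundles of coordinates, we showed that polynomial integer programs with few constraints have sparse near-optimal solutions. For weighted L1-constraints, the number of nonzero entries does not depend on the dimension, the weights, or the radii, and this gives a PTAS. For equations, it depends only logarithmically on the subdeterminants. In both cases the bounds are optimal up to logarithmic factors. It remains open whether the factor $\log^2u$ can be removed. One logarithm comes from rounding the weights, and the other from the sunflower lemma.

\begin{thebibliography}{99}

\bibitem{mintz}
Y.~Mintz and A.~Aswani, ``Polynomial-time approximation for nonconvex optimization problems with an L1-constraint,'' arXiv preprint, 2016.

\bibitem{deloera}
J.~A. De~Loera, R.~Hemmecke, M.~K\"oppe, and R.~Weismantel, ``FPTAS for optimizing polynomials over the mixed-integer points of polytopes in fixed dimension,'' \emph{Math. Program.}, vol.~115, pp. 273--290, 2008.

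\bibitem{deklerk2006}
E.~de~Klerk, M.~Laurent, and P.~A. Parrilo, ``A PTAS for the minimization of polynomials of fixed degree over the simplex,'' \emph{Theoret. Comput. Sci.}, vol.~361, pp. 210--225, 2006.

\bibitem{chandra}
A.~K. Chandra, D.~S. Hirschberg, and C.~K. Wong, ``Approximate algorithms for some generalized knapsack problems,'' \emph{Theoret. Comput. Sci.}, vol.~3, pp. 293--304, 1976.

\bibitem{hildebrand}
R.~Hildebrand, ``A short proof of a range-relative FPTAS for polynomial integer optimization over bounded polyhedra,'' arXiv:2610.29573, 2026.

\bibitem{bomze}
I.~M. Bomze and E.~de~Klerk, ``Solving standard quadratic optimization problems via linear, semidefinite and copositive programming,'' \emph{J. Global Optim.}, vol.~24, pp. 163--185, 2002.

\bibitem{deklerk2015}
E.~de~Klerk, M.~Laurent, and Z.~Sun, ``An alternative proof of a PTAS for fixed-degree polynomial optimization over the simplex,'' \emph{Math. Program.}, vol.~151, pp. 433--457, 2015.

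\bibitem{bernasconi}
M.~Bernasconi, M.~Castiglioni, A.~Celli, and G.~Farina, ``A unifying framework for quasi-polynomial optimization of fixed-degree polynomials,'' arXiv:2607.25693, 2026.

\bibitem{eisenbrand}
F.~Eisenbrand and G.~Shmonin, ``Carath\'eodory bounds for integer cones,'' \emph{Oper. Res. Lett.}, vol.~34, pp. 564--568, 2006.

\bibitem{aliev}
I.~Aliev, J.~A. De~Loera, F.~Eisenbrand, T.~Oertel, and R.~Weismantel, ``The support of integer optimal solutions,'' \emph{SIAM J. Optim.}, vol.~28, pp. 2152--2157, 2018.

\bibitem{papadimitriou}
C.~H. Papadimitriou, ``On the complexity of integer programming,'' \emph{J. ACM}, vol.~28, pp. 765--768, 1981.

\bibitem{erdos}
P.~Erd\H{o}s and A.~S\'ark\"ozy, ``Arithmetic progressions in subset sums,'' \emph{Discrete Math.}, vol.~102, pp. 249--264, 1992.

\bibitem{zhandry}
M.~Zhandry, ``How to construct quantum random functions,'' in \emph{Proc. FOCS}, 2012, pp. 679--687.

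\bibitem{aaronson}
S.~Aaronson and Y.~Shi, ``Quantum lower bounds for the collision and the element distinctness problems,'' \emph{J. ACM}, vol.~51, pp. 595--605, 2004.

\bibitem{brassard}
G.~Brassard, P.~H{\o}yer, and A.~Tapp, ``Quantum cryptanalysis of hash and claw-free functions,'' in \emph{Proc. LATIN}, 1998, pp. 163--169.

\bibitem{borwein}
P.~Borwein and T.~Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem{alweiss}
R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang, ``Improved bounds for the sunflower lemma,'' \emph{Ann. of Math.}, vol.~194, pp. 795--815, 2021.

\bibitem{bell}
T.~Bell, S.~Chueluecha, and L.~Warnke, ``Note on sunflowers,'' \emph{Discrete Math.}, vol.~344, art. 112367, 2021.

\bibitem{nisan}
N.~Nisan and M.~Szegedy, ``On the degree of Boolean functions as real polynomials,'' \emph{Comput. Complexity}, vol.~4, pp. 301--313, 1994.

\bibitem{boucheron}
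S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{ehlich}
H.~Ehlich and K.~Zeller, ``Schwankung von Polynomen zwischen Gitterpunkten,'' \emph{Math. Z.}, vol.~86, pp. 41--44, 1964.

\bibitem{manurangsi}
P.~Manurangsi, ``Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph,'' in \emph{Proc. STOC}, 2017, pp. 954--961.

\bibitem{dinur}
I.~Dinur, ``Mildly exponential reduction from gap-3SAT to polynomial-gap label-cover,'' ECCC Report TR16-128, 2016.

\bibitem{raghavendra}
P.~Manurangsi and P.~Raghavendra, ``A birthday repetition theorem and complexity of approximating dense CSPs,'' in \emph{Proc. ICALP}, 2017.

\bibitem{chalermsook}
P.~Chalermsook, M.~Cygan, G.~Kortsarz, B.~Laekhanukit, P.~Manurangsi, D.~Nanongkai, and L.~Trevisan, ``From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more,'' in \emph{Proc. FOCS}, 2017, pp. 743--754.

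\end{thebibliography}

\end{document}
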